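# Learning the Common Graph of Heterogeneous Graphical Models without Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study graph recovery from unlabeled observations of heterogeneous Gaussian graphical models with a common mean. The number of clusters is unrestricted, so every observation may have its own precision matrix. Neither the clusters nor their distribution need be identifiable. We show that every edge whose sign does not change across the population can nevertheless be recovered, with no false edges and with no separation or initialization condition. For $p$ variables, bounded spectra, fixed maximum degree $d$ and average edge strength $\kappa$, the minimax sample size is of exact order $\kappa^{-2}\{\log(1/\kappa)\}^{d-1/2}\log p$. The exponent $d-1/2$ drops to $(d-1)/2$ when all edges keep their signs and have strength at least $\kappa$. As $d$ grows, an exponential factor in $d$ is necessary and sufficient. The running time $p^{O(d)}$ is also optimal up to the constant in the exponent, for statistical query algorithms and under the hardness of sparse noisy parity. The lower bounds rest on an exact identity between Gaussian mixtures, derived from a wave equation in the precision matrix.

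# 1 Introduction

Data used for network estimation often come from several subpopulations whose graphs have much in common. With known class labels, joint estimators exploit this overlap (Guo et al., 2011; Danaher et al., 2014). Hao, Sun, Liu and Cheng (2018) considered the case of hidden labels, and stressed that in applications such as online advertising the number $K$ of clusters grows with the sample size $n$. Their SCAN method alternates between clustering and joint graph estimation. Its guarantee for finding edges of strength $\kappa$ requires separated clusters, a good starting point, and $n\gtrsim\kappa^{-2}K^3p\log p$. They also left identifiability in high dimensions open.

This raises the question of whether the shared network can be learned when there are too many clusters to find. Estimating the mixture first is not an option, since that can take exponentially many samples in $K$ (Moitra and Valiant, 2010). Pooling the data does not work either, since it creates false edges (Section 4). To our knowledge, no existing guarantee for unlabeled data is uniform in $K$ unless the heterogeneity is small relative to the weakest edge.

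We answer the question with a method and matching lower bounds. The method conditions on the neighbors of a node being *zero*. On that event the regression coefficients have no effect, however they vary across the population. This detects every *stable* edge, meaning an edge that may change in size or vanish in some clusters but never changes sign.

On the theoretical side, let $n^*$ be the smallest sample size that allows us to find all stable edges of average strength at least $\kappa$ while reporting no false edge. If the union graph has degree at most $d$, then

$$
\frac{c\log p}{\kappa^2}\,(1+cL)^{m/2}\;\le\; n^*\;\le\;\frac{\log p}{\kappa^2}\,(CL)^{m/2},
\qquad L:=1+\frac{\log(1/\kappa)}{d}. \tag{1.1}
$$

Here $m=2d-1$ in general, and $m=d-1$ when all edges are stable with strength at least $\kappa$. The number of clusters does not appear. At fixed degree, unlimited heterogeneity therefore costs only a power of $\log(1/\kappa)$, and (1.1) identifies that power. We also prove a computational lower bound, show that sign changes and mean shifts can each destroy identifiability, and use the estimated graph to recover up to $n/2$ separated clusters.

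One line of related work assumes that observations come in known groups. It includes joint estimation with shared support and heterogeneous edge strengths (Bhowal et al., 2026) and graph selection from blockwise stationary data (Tran et al., 2017). Agreement of signs across groups was proposed as a modeling principle by Chiquet et al. (2011). Here it is what makes the labels unnecessary.

A second line does without labels. Anandkumar et al. (2012) recover the union graph of a discrete mixture by rank tests, which need an alphabet larger than $K$ and a rank condition. Sood and Shah (2026) treat two components with a common interaction matrix and a restricted set of label sequences. The closest result is that of Zhang et al. (2021), who apply the graphical lasso to pooled data with random precision matrices. They obtain a sample size logarithmic in $p$, but require irrepresentability and a pooling bias below a multiple of the smallest edge weight. We allow heterogeneity of constant size with arbitrarily weak edges.

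Several of our tools are borrowed. The search over conditioning sets follows Bresler et al. (2013) and Misra et al. (2020). Band-limited kernels, and the logarithmic factors they produce, are classical in the estimation of analytic densities and normal mixtures (Ibragimov and Khasminskii, 1983; Kim, 2014). Parities were used to prove hardness for discrete graphical models by Bresler et al. (2014) and Klivans and Meka (2017).

We write $[p]=\{1,\dots,p\}$, $x_A$ for a subvector, and $\omega_{ij}$ for the entries of $\Omega$. The positive constants $c,C,c_0,C_1,\dots$ depend only on the spectral bound $M$ below. Section 2 presents the model and the method, Section 3 the guarantees, and Section 4 three examples. Section 5 discusses open questions. Proofs are in the appendix.

# 2 Methodology

## 2.1 Heterogeneous Graphical Models

For a probability measure $\Pi$ on precision matrices, let

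$$P_\Pi=\int N(0,\Omega^{-1})\,\Pi(d\Omega).$$

We observe independent vectors $X_t\sim P_{\Pi_t}$ in $\mathbb R^p$, $t\in[n]$, and put $\Pi=n^{-1}\sum_t\Pi_t$. Equal $\Pi_t$ give an i.i.d. sample from a finite or infinite mixture. Point masses give an arbitrary sequence of precision matrices, one for each observation.

**Condition 2.1.** For a fixed $M\ge2$, the eigenvalues of $\Omega$ lie in $[1/M,M]$, $\Pi$-almost surely.

**Condition 2.2.** The union graph $E=\{ij: i\neq j,\ \Pi(\omega_{ij}\ne0)>0\}$ has maximum degree at most $d$.

**Definition 2.3.** An edge $ij\in E$ is *stable* if $\omega_{ij}\ge0$ almost surely or $\omega_{ij}\le0$ almost surely. Its *strength* is $\int|\omega_{ij}|\,d\Pi$. The set of stable edges of strength at least $\kappa$ is $E_\kappa$.

We say that an estimator $\widehat E$ *succeeds* if

$$E_\kappa\subseteq\widehat E\subseteq E. \tag{2.1}$$

We consider two classes.

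- $\mathcal A$ contains every $\Pi$ satisfying Conditions 2.1 and 2.2. Weak edges and edges that change sign are allowed. For this class, $m=2d-1$.
- $\mathcal B$ contains those $\Pi\in\mathcal A$ with $E=E_\kappa$, so that success means exact recovery. For this class, $m=d-1$.

Throughout, $d\ge2$, $p\ge2d+1$ and $0<\kappa\le1/2$. The neighborhood of $i$ in $E$ is $\mathcal N_i$.

## 2.2 Conditioning at Zero

Fix a node $i$, a set $A\not\ni i$, and a function $g$ with $|g|\le1$ that depends only on coordinates outside $A\cup\{i\}$. Let $f_A$ be the density of $X_A$ within a component, with $f_\emptyset=1$. Define

$$T(i,A,g)=\int f_A(0)\;\mathbb E_\Omega[X_i\,g(X)\mid X_A=0]\;\Pi(d\Omega).$$

We estimate it by

$$\widehat T(i,A,g)=\frac1n\sum_{t=1}^nX_{ti}\,g(X_t)\,\Phi_{|A|}(X_{tA}),\qquad
\Phi_a(x)=\frac1{(2\pi)^a}\int_{\|\xi\|_2\le\lambda}\cos(\xi^\top x)\,d\xi,$$

where $\Phi_0=1$. The tuning parameters are $\eta=c_0^d\kappa$ and $\lambda^2=C_1dL$, with $c_0$ and $C_1$ from Lemmas 3.2 and 3.3.

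For the class $\mathcal B$ we compare signed neighborhoods. A *candidate* is a vector $s\in\{-1,0,1\}^{[p]\setminus\{i\}}$ with at most $d$ nonzero entries. For candidates $s\ne s'$, let $T_i(s,s')$ and $\widehat T_i(s,s')$ be the quantities above with

$$A=\{j:s_j=s'_j\ne0\},\qquad g(x)=\mathbb 1\{(s_j-s'_j)x_j>0\text{ whenever }s_j\ne s'_j\}.$$

Since $s\neq s'$, we have $|A|\le d-1$.

**Table 1: Graph recovery by conditioning at zero**

| Step | Operation |
|---|---|
| Input | $X_1,\dots,X_n$ and $d,\eta,\lambda$. |
| Rule A | Put $j\in\widehat{\mathcal N}_i$ if $\min_S\max_U\lvert\widehat T(i,S\cup U,\operatorname{sign}x_j)\rvert>\eta/2$. Here $S,U\subseteq[p]\setminus\{i,j\}$ have at most $d$ and $d-1$ elements, respectively. |
| Rule B | Call $s$ admissible if $\widehat T_i(s,s')>-\eta/2$ for all $s'\ne s$. Let $\widehat{\mathcal N}_i$ be a smallest support of an admissible candidate, or empty if there is none. |
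| Output | $\widehat E=\{ij:j\in\widehat{\mathcal N}_i\}$, using Rule A for $\mathcal A$ and Rule B for $\mathcal B$. |

Each rule evaluates at most $(2p)^{2d+1}$ statistics, all with $|A|\le m$.

# 3 Statistical Guarantee

## 3.1 Population-Based Analysis

Identifiability requires no sparsity.

**Lemma 3.1** (*Identifiability*). Suppose $\Pi$ and $\Pi'$ satisfy Condition 2.1 and $P_\Pi=P_{\Pi'}$. Then every stable edge of $\Pi$ is an edge of $\Pi'$. If all edges of both are stable, their signed graphs coincide.

Indeed, the density $f$ of $P_\Pi$ satisfies

$$\partial_i\partial_jf(0)=-(2\pi)^{-p/2}\int\omega_{ij}\,(\det\Omega)^{1/2}\,d\Pi .$$

This vanishes on non-edges. On a stable edge it is nonzero and determines the sign. The next lemma gives a version that involves few coordinates.

**Lemma 3.2** (*Signal*). There is $c_0\in(0,1)$ such that the following hold with $\eta=c_0^d\kappa$.

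(a) Let $\Pi\in\mathcal A$ and $|A|\le2d-1$. If $\mathcal N_i\subseteq A$, then $T(i,A,g)=0$. If $ij\in E_\kappa$ and $\mathcal N_i\setminus A=\{j\}$, then $|T(i,A,\operatorname{sign}x_j)|\ge\eta$.

(b) Let $\Pi\in\mathcal B$ and $s^*_j=-\operatorname{sign}\int\omega_{ij}\,d\Pi$. Then $T_i(s^*,s')\ge0$ for all $s'\ne s^*$. If $s$ differs from $s^*$ somewhere on $\mathcal N_i$, then $T_i(s,s^*)\le-\eta$.

## 3.2 Sample-Based Analysis

**Lemma 3.3** (*Concentration*). If $C_1$ is large enough, then for each $(i,A,g)$ with $|A|\le m$,

$$\mathbb P\big(|\widehat T-T|>\eta/4\big)\le2\exp\{-n\kappa^2(CL)^{-m/2}\}.$$

**Theorem 3.4.** Let $\Pi$ belong to $\mathcal A$ or $\mathcal B$, with the corresponding $m$, and let $\delta\in(0,1)$. If

$$n\ge\kappa^{-2}(CL)^{m/2}\log(p/\delta),$$

then the estimator in Table 1 succeeds with probability at least $1-\delta$.

**Remark 3.5** (*Sparse cluster means*). Suppose the components have means with $\|\mu\|_\infty\le M$. Our proof shows that Rule A still satisfies $\{j:ij\in E_\kappa\}\subseteq\widehat{\mathcal N}_i\subseteq\mathcal N_i$ at every node $i$ such that all means vanish on $\{i\}\cup\mathcal N_i$. If the means are supported on $s_0$ coordinates, as in the sparse model of Hao et al. (2018), this covers all but $(d+1)s_0$ nodes.

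## 3.3 Statistical Limits versus Computational Limits

The sample size in Theorem 3.4 cannot be improved, apart from the constant $C$.

**Theorem 3.6.** Let $\kappa\le c$ for the class $\mathcal A$, and $\kappa\le c/d$ for the class $\mathcal B$. Suppose an estimator based on $n$ i.i.d. observations succeeds with probability at least $2/3$ for every $\Pi$ in the class. Then

$$n\ge c\,\kappa^{-2}(1+cL)^{m/2}\log p .$$

The same conclusion holds if success is required only for mixtures of $K$ equally weighted components, for any given $K\ge C(n^2+\kappa^{-1}\log p)$.

**Remark 3.7.** For fixed $d$ and small $\kappa$, Theorems 3.4 and 3.6 give

$$n^*_{\mathcal A}\asymp\frac{\{\log(1/\kappa)\}^{d-1/2}\log p}{\kappa^2},\qquad
n^*_{\mathcal B}\asymp\frac{\{\log(1/\kappa)\}^{(d-1)/2}\log p}{\kappa^2}.$$

For $\kappa=c/d$ and growing $d$, both are $e^{\Theta(d)}\log p$. A single Gaussian needs only $O(d\kappa^{-2}\log p)$ observations (Misra et al., 2020).

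A single well-conditioned model can also be learned in polynomial time (Cai et al., 2011). We give two forms of evidence that this fails under heterogeneity. A *statistical query* algorithm with tolerance $\tau$ accesses the data by submitting functions bounded by one and receiving their means up to error $\tau$. In the *$d$-sparse noisy parity* problem one observes i.i.d. pairs $(\xi,y)$, with $\xi$ uniform on $\{\pm1\}^{p-2}$ and $y\in\{\pm1\}$. The task is to decide whether $\mathbb E[y\mid\xi]=0$, or $\mathbb E[y\mid\xi]=\frac12\prod_{k\in S}\xi_k$ for some $S$ of size $d$. For fixed $d$, the best known algorithms take time $p^{\Omega(d)}$ (see Valiant, 2015).

**Theorem 3.8.** Let $\kappa\le c^d$, and consider algorithms that succeed on $\mathcal A$ with probability at least $2/3$.

(a) A statistical query algorithm must make at least $\frac13\tau^2\binom{p-2}{d}$ queries.

(b) An algorithm using $n$ observations solves $d$-sparse noisy parity from $n$ pairs with the same success probability. The additional cost is $O(np)$ coin flips and draws from four fixed densities.

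## 3.4 From the Graph to the Clusters

Once the graph is known, it supplies features for clustering. Suppose there are $K$ clusters with fixed, unknown labels and precision matrices $\Omega_1,\dots,\Omega_K$. Let $Y_t$ be the matrix $X_tX_t^\top$ with all off-diagonal entries outside $\widehat E$ set to zero. Put $\tau_n=C_2\sqrt{pd}\,\log^2(n/\delta)$ with $C_2$ large. Declare $t$ and $t'$ to be in the same cluster if

$$\max_{a,b\notin\{t,t'\}}|\langle Y_t-Y_{t'},\,Y_a-Y_b\rangle|\le4\tau_n .$$

This comparison through other points is in the spirit of Bunea et al. (2020).

**Corollary 3.9.** Suppose $\Pi\in\mathcal B$, $n\ge4$ satisfies the bound of Theorem 3.4, every cluster has at least two members, and $\min_{k\ne l}\|\Omega_k-\Omega_l\|_F^2>8M^4\tau_n$. Then $K$ and the partition are recovered exactly with probability at least $1-2\delta$.

On this event, any estimator of the $\Omega_k$ gives the same output as it would with known labels. The result allows $n$ polylogarithmic in $p$ and $K$ as large as $n/2$.

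# 4 Illustration

We first show why pooling fails. Let $X_1=bX_3+\epsilon_1$ and $X_2=bX_3+\epsilon_2$, where $X_3,\epsilon_1,\epsilon_2$ are independent standard normals and $b\in[1/4,1/2]$ varies across the population. Every component has the same two stable edges. Yet the pooled partial covariance of $X_1$ and $X_2$ given $X_3$ is $\operatorname{Var}(b)$, which produces a false edge. Conditioning on $X_3=0$ removes it.

The next two examples show that the restrictions on signs and means cannot simply be dropped. They strengthen, for graphs and bounded parameters, the classical fact that general normal mixtures are not identifiable (Teicher, 1960).

**Proposition 4.1.** There is an absolute constant $\kappa_0>0$ for which the following laws on $\mathbb R^2$ exist, with all components satisfying Condition 2.1.

(a) A law that is both a centered mixture with no edge and a centered mixture with $\omega_{12}\ne0$ almost surely and strength $\kappa_0$.

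(b) A law that is both a centered mixture with a stable edge of strength $\kappa_0/2$ and a mixture with no edge and means in $[-1,1]^2$.

# 5 Discussion

The stable part of a heterogeneous network can be learned without learning the clusters, at a sample size that does not depend on their number. Several questions remain. The constants $c$ and $C$ in (1.1) do not match, so the base of the exponential in $d$ is undetermined. Theorem 3.8 uses edges that change sign, and we do not know whether $\mathcal B$ admits a faster algorithm. We do not claim that the separation in Corollary 3.9 is optimal. Finally, we have not evaluated the method numerically.

# APPENDIX

# A Proof of Theorem 3.4

By Lemma 3.3 and a union bound over $(2p)^{2d+1}$ statistics, all of them are within $\eta/4$ of their targets with probability at least $1-\delta$. The extra factor $d$ from the union bound is absorbed into $C^{m/2}$, since $m\ge d/2$. We work on this event.

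*Rule A.* If $j\notin\mathcal N_i$, take $S=\mathcal N_i$. By Lemma 3.2(a) the target is zero for every $U$, so $j$ is rejected. If $ij\in E_\kappa$, then for any $S$ the choice $U=\mathcal N_i\setminus\{j\}$ gives $|\widehat T|\ge3\eta/4$, so $j$ is selected.

*Rule B.* By Lemma 3.2(b), $s^*$ is admissible, and every admissible candidate agrees with $s^*$ on $\mathcal N_i$. Hence $\mathcal N_i$ is the unique smallest admissible support. ∎

The proofs of Lemmas 3.2(a) and 3.3 below allow the means described in Remark 3.5.

## A.1 Proof of Lemma 3.2

Within a component, $\mathbb E[X_i\mid X_{-i}]=\sum_{j\in\mathcal N_i}\beta_jX_j$, where $\beta_j=-\omega_{ij}/\omega_{ii}$ and $|\beta_j|\ge|\omega_{ij}|/M$. Therefore

$$T(i,A,g)=\int f_A(0)\sum_{j\in\mathcal N_i\setminus A}\beta_j\,\mathbb E[X_jg(X)\mid X_A=0]\,d\Pi. \tag{A.1}$$

All marginal and conditional covariance matrices have eigenvalues in $[1/M,M]$. Thus $f_A(0)\ge(2\pi M)^{-|A|/2}e^{-M^3|A|/2}\ge c^d$ and $\mathbb E[|X_j|\mid X_A=0]\ge c$. Part (a) follows, because $\beta_j$ has a constant sign on a stable edge.

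For (b), note that $|A|\le d-1$, and that the set $I$ where the two candidates differ has at most $2d$ elements. The conditional density of $X_I$ given $X_A=0$ is at least $c^d$ on $[-1,1]^I$. Since $g$ is the indicator of an orthant, $\mathbb E[|X_j|g\mid X_A=0]\ge c^d/2$ for $j\in I$.

In $T_i(s^*,s')$, each $j\in\mathcal N_i\setminus A$ lies in $I$, and $s^*_j-s'_j$ has the sign of $s^*_j$. So $\beta_jX_jg\ge0$ for each term of (A.1). In $T_i(s,s^*)$ the orthant is reversed, and $\beta_jX_jg=-|\beta_j||X_j|g$. If $s$ differs from $s^*$ on $\mathcal N_i$, the sum contains at least one such term, whose integral is at most $-c_0^d\kappa$. ∎

## A.2 Proof of Lemma 3.3

Let $a=|A|\ge1$. The case $a=0$ has no bias and obeys the same moment bound. Fix a component and condition on $X_{A^c}$. Then $X_A$ is Gaussian with covariance at least $I/M$. Its density is at most $M^{a/2}$, and its characteristic function is at most $e^{-\|\xi\|^2/(2M)}$ in modulus.

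**Bias.** Fourier inversion gives

$$\big|\mathbb E[\Phi_a(X_A)\mid X_{A^c}]-f(0\mid X_{A^c})\big|\le(2\pi)^{-a}\int_{\|\xi\|>\lambda}e^{-\|\xi\|^2/(2M)}d\xi\le M^{d}e^{-\lambda^2/(4M)}.$$

Moreover, $\mathbb E[X_i\,g\,f(0\mid X_{A^c})]=f_A(0)\,\mathbb E[X_ig\mid X_A=0]$ and $\mathbb E|X_i|\le2M$. As $\lambda^2=C_1\{d+\log(1/\kappa)\}$, we obtain $|\mathbb E\widehat T-T|\le\eta/8$ for large $C_1$.

**Fluctuation.** By Plancherel's identity, both $\sup|\Phi_a|$ and $\int\Phi_a^2$ equal $(2\pi)^{-a}$ times the volume of the ball of radius $\lambda$. This is at most

$$(e\lambda^2/a)^{a/2}\le(e\lambda^2/m)^{m/2}\le V:=(2eC_1L)^{m/2},$$

where we used $a\le m\le\lambda^2$ and $d\le2m$. Hence each summand $Z_t$ of $\widehat T$ satisfies

$$\mathbb E|Z_t|^k\le M^dV^{k-1}\,\mathbb E|X_{ti}|^k\le k!\,C^kM^dV^{k-1},\qquad k\ge2.$$

Bernstein's inequality gives $\mathbb P(|\widehat T-\mathbb E\widehat T|>\eta/8)\le2\exp\{-cn\eta^2/(M^dV)\}$. Substituting $\eta=c_0^d\kappa$ and using $d\le2m$ completes the proof. ∎

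## A.3 Proof of Corollary 3.9

By Theorem 3.4, it suffices to analyze the $Y_t$ formed from the true graph $E$. For a symmetric matrix $B$, $\operatorname{Var}(X_t^\top BX_t)\le2M^2\|B\|_F^2$. Also $\mathbb E\|Y_t\|_F^2\le3M^2p(d+1)$. Conditioning on $Y_a$ gives $\operatorname{Var}\langle Y_t,Y_a\rangle\le Cpd$ for $t\ne a$.

A Gaussian polynomial $Z$ of degree four satisfies $\|Z\|_q\le q^2\|Z\|_2$ for $q\ge2$, by hypercontractivity. Take $q=2\log(n/\delta)$ and apply Markov's inequality. With probability at least $1-\delta$, all these inner products are within $\tau_n$ of their means. The clustering statistic is then at most $4\tau_n$ within a cluster.

Now let $t,t'$ lie in clusters $k\ne l$, and put $D=\Omega_k-\Omega_l$. Since $D$ is supported on $E$ and the diagonal,

$$\langle\mathbb EY_{t'}-\mathbb EY_t,D\rangle=\operatorname{tr}(\Omega_l^{-1}D\,\Omega_k^{-1}D)\ge\|D\|_F^2/M^2 .$$

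Thus $\|\mathbb EY_t-\mathbb EY_{t'}\|_F^2\ge\|D\|_F^2/M^4>8\tau_n$. Taking $a$ from cluster $k$ and $b$ from cluster $l$ makes the statistic exceed $4\tau_n$. ∎

# B Proof of the Lower Bounds

## B.1 A Key Identity

Call $\int e^{-x^\top\Omega x/2}\,\nu(d\Omega)$ a *Gaussian sum* if $\nu$ is a finite positive measure. After normalization it is a mixture density, with mixing measure proportional to $(\det\Omega)^{-1/2}\nu(d\Omega)$. Adding Gaussian sums averages their mixing measures, with weights proportional to their integrals.

Let $\alpha=1/20$. Fix a smooth nonzero $\psi$ supported in $[-\alpha,\alpha]$, with $0\le\psi\le\alpha$ and $|\psi'|\le1$. Define

$$q(u)=\int\psi(a)e^{au^2}da,\qquad r(u)=\int\psi(a)^2e^{au^2}da,\qquad \gamma_u=\frac{u\,r(u)}{\sqrt2\,q(u)}.$$

**Lemma B.1.** There is a bounded $w\ge0$, supported on $\{|a|,|a'|\le\alpha,\ 0\le b\le\alpha^2\}$, such that

$$q(u)q(v)(1\pm\gamma_u\gamma_v)=\int e^{au^2+a'v^2\pm buv}\,w(a,a',b)\,da\,da'\,db. \tag{B.1}$$

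In particular, $|\gamma_u|\le1$.

**Proof.** The function $G=e^{au^2+a'v^2+buv}$ solves the wave equation $G_{bb}=G_{aa'}$. On $b\ge0$, put $\Psi=\psi(a)\psi(a')$ and $H=(\Psi-b)_+^2$. Then $H$ has compact support and a Lipschitz gradient, and

$$w:=\tfrac12(H_{bb}-H_{aa'})=\mathbb 1\{b<\Psi\}\,\big[1-(2\Psi-b)\psi'(a)\psi'(a')\big]\ge0 .$$

Integrate by parts twice. The interior terms cancel, leaving

$$2\int_{b>0}wG=\int_{b=0}(-H_bG+HG_b)=2q(u)q(v)+uv\,r(u)r(v).$$

This is (B.1) with the plus sign. Replacing $v$ by $-v$ gives the minus sign, and then setting $v=u$ gives $\gamma_u^2\le1$. ∎

Let $Q$ be the probability density proportional to $e^{-u^2/2}q(u)$. We use two consequences of the lemma.

**Edges.** The densities $D_\pm(u,v)=Q(u)Q(v)(1\pm\gamma_u\gamma_v)$, which have the form studied by Sarmanov (1966), are centered Gaussian mixtures. Each has a stable edge that is nonzero almost surely. The signs are opposite and the strength is the same number $\kappa_0>0$.

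**Paths.** For $\sigma,\sigma'\in\{-1,0,1\}$, multiplying two copies of (B.1) shows that

$$Q(u)Q(v)\,e^{-z^2/2}q(z)^2\,(1+\sigma\gamma_u\gamma_z)(1+\sigma'\gamma_v\gamma_z) \tag{B.2}$$

is a Gaussian sum with $\omega_{uv}=0$. The entries $\omega_{uz}$ and $\omega_{vz}$ have signs $-\sigma$ and $-\sigma'$, where for a zero sign we use the definition of $q$ in place of (B.1). Averaging over $(\sigma,\sigma')=(1,\pm1)$ and $(-1,\mp1)$ shows that

$$Q(u)Q(v)\,e^{-z^2/2}q(z)^2\,(1\pm\gamma_u\gamma_v\gamma_z^2) \tag{B.3}$$

is also a Gaussian sum with no edge $uv$.

In all constructions below, diagonal entries lie within $6\alpha$ of one. Each row has at most two nonzero off-diagonal entries, each of size at most $\alpha^2$. Condition 2.1 therefore holds.

## B.2 Proof of Theorem 3.6

We construct two nearly identical mixtures on $(u,v,z_1,\dots,z_m)$, only one of which has the edge $uv$. The idea is that paths through $z_k$ can imitate this edge except near $z_k=0$.

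**Step I: path terms.** Let $R$ be the density proportional to $e^{-z^2/2}r(z)^2$, and let $\rho=2q^2/r^2$. Then $\rho(z)\gamma_z^2=z^2$ and $\mathbb E_R\rho<\infty$. Define $J_\pm(u,v,z)$ as follows. For the class $\mathcal A$,

$$J_\pm=\rho\,(1\pm\gamma_u\gamma_v\gamma_z^2).$$

For the class $\mathcal B$,

$$J_+=2\rho\,\{(1+\gamma_u\gamma_z)(1+\gamma_v\gamma_z)+1\},\qquad J_-=2\rho\,\{(1+\gamma_u\gamma_z)+(1+\gamma_v\gamma_z)\}.$$

In both cases, with $J_0=(J_++J_-)/2$,

$$J_\pm=J_0\pm\gamma_u\gamma_vz^2,\qquad0\le J_0\le9\rho .$$

By (B.2) and (B.3), $Q(u)Q(v)R(z)J_\pm$ are Gaussian sums whose only edges are $uz$ and $vz$. For $\mathcal B$ these entries are always nonpositive. For $\mathcal A$ we have $J_0=\rho$, so $Q(u)Q(v)R(z)J_0$ has a representation with no edges at all.

**Step II: two mixtures.** Let $h(z)=\sum_jc_je^{-t_jz^2}$ be a finite sum with real coefficients, $\sum_jc_j=1$ and $t_j\in[0,\alpha]$. Then

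$$1-h(z)=z^2\phi(z),\qquad\phi(z)=\sum_jc_j\int_0^{t_j}e^{-tz^2}dt .$$

Put $W_k=\phi(z_k)\prod_{l<k}h(z_l)$. Telescoping gives

$$\sum_{k=1}^mz_k^2W_k=1-\prod_{k=1}^mh(z_k). \tag{B.4}$$

Define $\overline W_k$ in the same way with $|c_j|$ in place of $c_j$. Then $W_k^\pm=(\overline W_k\pm W_k)/2$ are nonnegative mixtures of functions $e^{-\sum_lt_lz_l^2}$ with $t_l\in[0,\alpha]$. Evaluating the $J$'s at $z_k$,

$$\overline W_kJ_0\pm\gamma_u\gamma_vz_k^2W_k=W_k^+J_\pm+W_k^-J_\mp. \tag{B.5}$$

Let $F=Q(u)Q(v)\prod_kR(z_k)$. Then $F$ times (B.5) is a Gaussian sum whose only edges are $uz_k$ and $vz_k$.

For $\mathcal A$, let $S=[d]$ and $F'=0$. For $\mathcal B$, let $S=[m]$, and let $F'$ be the average of the $2m$ densities that place $D_+$ on one pair $uz_k$ or $vz_k$ and $Q$ on each other coordinate. With $\theta=3\kappa/\kappa_0\le1$, set

$$
\begin{aligned}
g_0&=F'+F\Big[1+\theta\sum_{k}\overline W_kJ_0+\theta\gamma_u\gamma_v\sum_{k\in S}z_k^2W_k\Big],\\
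g_1&=F'+F\Big[1+\theta\gamma_u\gamma_v+\theta\sum_{k}\overline W_kJ_0-\theta\gamma_u\gamma_v\sum_{k\notin S}z_k^2W_k\Big].
\end{aligned}
$$

By (B.5), $g_0$ is a Gaussian sum with no edge $uv$, and $g_0\ge F$. The function $g_1$ is also a Gaussian sum, and its edge $uv$ comes only from

$$F(1+\theta\gamma_u\gamma_v)=(1-\theta)F+\theta D_+(u,v)\prod_kR(z_k).$$

For $\mathcal A$, the paths in $g_0$ use the $d$ nodes in $S$, and those in $g_1$ use the other $d-1$ nodes. For $\mathcal B$, both use the same $d-1$ nodes. All degrees are therefore at most $d$.

By (B.4), $g_1-g_0=\theta F\gamma_u\gamma_v\prod_kh(z_k)$. This is odd in $u$, so $g_0$ and $g_1$ have the same integral $Z$, and

$$1\le Z\le2+\theta\Lambda,\qquad\Lambda:=9\sum_k\mathbb E_F[\overline W_k\,\rho(z_k)].$$

Suppose $\theta\Lambda\le1$, and put $f_i=g_i/Z$. In $f_1$ the edge $uv$ is stable with strength at least $\theta\kappa_0/3=\kappa$. For $\mathcal B$, every other edge of $f_0$ and $f_1$ is stable, and $F'$ gives it strength at least $\kappa_0/(6m)\ge\kappa$. Both mixtures thus belong to the required class. Since $g_0\ge F$,

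$$\chi^2:=\int\frac{(f_1-f_0)^2}{f_0}\le\theta^2(\mathbb E_Rh^2)^m. \tag{B.6}$$

**Step III: choice of $h$.** First take $h=e^{-\alpha z^2}$. Then $\mathbb E_Rh^2\le\mathbb E_Rh\le e^{-c}$ and $\Lambda\le C\sum_ke^{-c(k-1)}\le C'$. So $\theta\Lambda\le1$ for $\kappa\le c$, and $\chi^2\le\theta^2e^{-cm}$.

When $L$ is large, take instead $\ell=\lfloor\log(1/\kappa)/(4m)\rfloor\ge\lfloor(L-1)/8\rfloor\geq1$ and

$$h(z)=\mathsf F_\ell(e^{-\alpha z^2/\ell}),\qquad \mathsf F_\ell(y)=\frac{1-\mathsf T_\ell(y)}{\ell^2(1-y)}=\frac1\ell\sum_{|j|<\ell}\Big(1-\frac{|j|}\ell\Big)\mathsf T_{|j|}(y).$$

Here $\mathsf T_j$ is the Chebyshev polynomial, so $\mathsf F_\ell$ is the normalized Fejér kernel. It satisfies $\mathsf F_\ell(1)=1$ and $0\le\mathsf F_\ell\le1$ on $[0,1]$.

The absolute coefficients of $\mathsf T_j$ sum to at most $3^j$, so $\sum_j|c_j|\le3^\ell$. Hence $\Lambda\le Cm3^{\ell m}\le C6^{\ell m}\le C\kappa^{-1/2}$, and again $\theta\Lambda\le1$. Using $1-e^{-x}\ge\min(x,1)/2$,

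$$0\le h(z)\le\min\Big\{1,\frac4{\alpha\ell z^2}\Big\}+\frac4{\ell^2}.$$

Since $R$ is bounded, $\mathbb E_Rh^2\le\mathbb E_Rh\le C\ell^{-1/2}$.

Use the second choice when $L$ exceeds a large constant, and the first otherwise. In either case (B.6) gives

$$\chi^2\le C\kappa^2(1+cL)^{-m/2}. \tag{B.7}$$

**Step IV: testing.** Form $N=\lfloor p/(m+2)\rfloor\ge1$ independent blocks, and let the remaining coordinates be independent standard normals. Under $P_0$ every block has density $f_0$. Under $P_j$, block $j$ has density $f_1$ instead. All these laws lie in the class.

An estimator satisfying (2.1) tests $P_0^n$ against $\overline P=N^{-1}\sum_{j\ge1}P_j^n$, by checking whether it reports any edge $uv$. The total variation distance between these laws is therefore at least $1/4$, which implies

$$\frac14\le\chi^2(\overline P,P_0^n)=\frac{(1+\chi^2)^n-1}{N}.$$

Thus $n\chi^2\ge\log(1+N/4)\ge c\log p/\log(m+2)$. Combine this with (B.7). The factor $\log(m+2)$ is absorbed by halving the constant in $(1+cL)^{m/2}$.

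For the last assertion, run the construction with $2\kappa$, and replace each mixing measure by the empirical measure of $K$ independent draws from it. Averaged over the draws, the law of the sample changes by at most $n^2/K$ in total variation, which bounds the probability that an atom is used twice. No edge or sign change is created. By Chernoff's bound, all edges of strength at least $2\kappa$ retain strength $\kappa$, except with probability $pd\,e^{-K\kappa/4}$. Both errors are below $0.01$ for the stated $K$, so the total variation bound $1/4$ still holds. ∎

## B.3 Proof of Theorem 3.8

Let $B$ be the density proportional to $e^{-z^2/2}q(z)^2$. Put $\zeta=\mathbb E_B\gamma_z^2\in(0,1]$, $h(z)=1-\gamma_z^2/\zeta$ and $\varepsilon=\zeta/(1+\zeta)\le1/2$. Then $\mathbb E_Bh=0$. Integration by parts gives

$$q(z)^2=\int(\psi*\psi)(a)e^{az^2}da,\qquad q(z)^2\gamma_z^2=-\int\{(\psi\psi')*\psi^2\}(a)e^{az^2}da .$$

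Since $|(\psi\psi')*\psi^2|\le\psi*\psi$, both $B_\pm=B(1\pm\varepsilon h)$ are Gaussian scale mixture densities. In particular, $|\varepsilon h|\le1$.

Let $F=Q(u)Q(v)\prod_{k=1}^{p-2}B(z_k)$ and $\theta=\varepsilon^d/4$. For $|S|=d$ define

$$f_*=F(1+\theta\gamma_u\gamma_v),\qquad f_S=F\Big[1+\theta\gamma_u\gamma_v\Big(1-\prod_{k\in S}h(z_k)\Big)\Big].$$

The only edge of $f_*$ is $uv$. It is stable with strength $\theta\kappa_0\ge c^d\ge\kappa$.

We claim that $f_S$ is a mixture in $\mathcal A$ without this edge. Relabel so that $S=[d]$. For $k\le d$, average the densities

$$F\,(1+\sigma_1\cdots\sigma_{k-1}\gamma_u\gamma_v\gamma_{z_k}^2)\prod_{l<k}\{1+\sigma_l\varepsilon h(z_l)\}$$

over independent uniform signs $\sigma_l$. The result is

$$F_k=F\Big[1+\varepsilon^{k-1}\gamma_u\gamma_v\gamma_{z_k}^2\prod_{l<k}h(z_l)\Big].$$

By (B.3), this is a mixture whose only edges are $uz_k$ and $vz_k$. The weights $w_k=\theta/(\zeta\varepsilon^{k-1})\le\varepsilon^{d-k}/4$ sum to at most $1/2$. Telescoping gives $f_S=(1-\sum_kw_k)F+\sum_kw_kF_k$, which proves the claim. A successful algorithm must therefore distinguish $f_*$ from each $f_S$.

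(a) We use the orthogonality argument of Blum et al. (1994). The functions

$$\frac{f_S-f_*}{f_*}=-\frac{\theta\gamma_u\gamma_v}{1+\theta\gamma_u\gamma_v}\prod_{k\in S}h(z_k)$$

are bounded by one and orthogonal in $L^2(f_*)$. By Bessel's inequality, the means of a query under $f_S$ and $f_*$ differ by more than $\tau$ for at most $\tau^{-2}$ sets $S$.

Answer each of the algorithm's $q_0$ queries by its mean under $f_*$. The algorithm then reports $uv$ with probability at least $2/3$. For a uniformly random $S$, all answers are valid under $f_S$ except with probability at most $q_0\tau^{-2}/\binom{p-2}{d}$. Success under every $f_S$ forces this quantity to be at least $1/3$.

(b) Given $(\xi,y)$, independently draw $z_k\sim B_{\xi_k}$ for each $k$, and draw $(u,v)$ from

$$Q(u)Q(v)\{1+(\theta-y/2)\gamma_u\gamma_v\},$$

which is a convex combination of $D_+$ and $D_-$. If $\mathbb E[y\mid\xi]=0$, the output has density $f_*$. In the parity case,

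$$\mathbb E\Big[y\prod_k\{1+\xi_k\varepsilon h(z_k)\}\Big]=\tfrac12\varepsilon^d\prod_{k\in S}h(z_k),$$

so the output has density exactly $f_S$. Checking whether $uv\in\widehat E$ decides between the two cases. ∎

## B.4 Proof of Proposition 4.1

Part (a) is the identity $Q(u)Q(v)=(D_++D_-)/2$.

For (b), the function $G=e^{au^2+bu}$ solves $G_{bb}=G_a$. On $b\ge0$ take $H=(\psi(a)-b)_+^2$. Then

$$H_{bb}+H_a=2\cdot\mathbb 1\{b<\psi\}\,\{1+(\psi-b)\psi'\}\ge0,$$

and integration by parts gives $\int_{b>0}(H_{bb}+H_a)G=2q(u)+u\,r(u)$. So $Q_\pm(u)=Q(u)(1\pm\gamma_u/\sqrt2)$ are normal mixtures with means $\pm b/(1-2a)\in[-1,1]$. Finally,

$$\tfrac12\{Q_+(u)Q_+(v)+Q_-(u)Q_-(v)\}=\tfrac12\{Q(u)Q(v)+D_+(u,v)\}.$$

The left side has no edge. The right side is centered and has a stable edge of strength $\kappa_0/2$. ∎
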